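# A Short Proof of the Martin–Weismantel Theorem on Weight Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a bounded mixed integer knapsack set with nonnegative integral data in which every integer variable has weight one or weight greater than half the capacity. Martin and Weismantel described the convex hull of this set by weight inequalities, bounds and two further inequalities. We give a short, self-contained proof of their theorem. It compares a solution of the linear system with the nearest point of the convex hull, and it involves neither facets nor lifting coefficients.

**Keywords:** mixed integer knapsack, weight inequalities, complete linear description.

## 1 Introduction

Many cutting planes for mixed integer programs are derived from a single constraint

$$a^Tx+b^Ty\le\alpha,\qquad 0\le (x,y)\le u,\qquad x \text{ integral}.$$

The valid inequalities for such sets are surveyed in [A05] and [H+20]. Complete linear descriptions of the convex hull are known only under restrictions on the data.

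One such restriction is that every $a_i$ equals one or exceeds $\alpha/2$. Weismantel [W97] settled this case for 0/1 variables. Martin and Weismantel [MW97, Theorem 1] extended the description to general integer and continuous variables, for nonnegative integral data. They start from an arbitrary facet and establish four claims about it. The last of these determines the coefficient of each large item through an auxiliary mixed integer program.

This paper proves the full theorem of [MW97] without determining any coefficient. The reason this is possible is simple. Call the continuous variables and the integer variables of weight one *light*. For a nonnegative objective, every optimal solution puts as much weight as it can on the profitable light variables, and this says precisely that a weight inequality or the knapsack inequality is tight. We apply this observation to the objective that points from the convex hull to a given solution of the linear system.

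Section 2 fixes the model and explains when a weight inequality is tight. Section 3 contains the theorem and its proof. In Section 4 we compare the proof with earlier arguments and name the ideas it borrows.

## 2 The Model and Its Weight Inequalities

Let $N_1,N_2,Q$ be pairwise disjoint finite sets and $N:=N_1\cup N_2$. We are given an integer $\alpha\ge1$ and nonnegative integral vectors $a\in\mathbb Z^N$, $b\in\mathbb Z^Q$, $u\in\mathbb Z^{N\cup Q}$ with

$$a_i=1\quad(i\in N_1),\qquad a_i\ge\lfloor\alpha/2\rfloor+1\quad(i\in N_2).\tag{2.1}$$

Writing $z=(x,y)$ and $w=(a,b)$, the feasible set is

$$X:=\{z\in\mathbb Z^N\times\mathbb R^Q:\ w^Tz\le\alpha,\ 0\le z\le u\}.$$

The indices in $L:=N_1\cup Q$ are *light* and those in $H:=N_2$ are *heavy*. By (2.1), the heavy part of any $z\in X$ is zero or a unit vector. We use the abbreviations $w_J(z):=\sum_{j\in J}w_jz_j$ and $t^+:=\max\{t,0\}$.

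**Definition 2.1** ([MW97]). *Let $T\subseteq N_1$, $S\subseteq Q$ and $J:=T\cup S$, and suppose that $r:=\alpha-w_J(u)>0$. The* weight inequality *of $J$ is*

$$w_J(z)+\sum_{i\in H}(w_i-r)^+z_i\le w_J(u).\tag{2.2}$$

In [MW97] the sum extends over $N\setminus T$. This gives the same inequality, because $(1-r)^+=0$ for the positive integer $r$.

For every $J\subseteq L$ and $z\in X$, the bounds and the knapsack constraint give

$$w_J(z)\le\min\{\,w_J(u),\ \alpha-w_H(z)\,\}.\tag{2.3}$$

We say that $z$ *fills* $J$ if (2.3) holds with equality.

**Example 2.1.** Take $x_1+x_2+3x_3+4x_4+2y_5\le5$ with all upper bounds equal to one, and let $J=\{1,5\}$. The weight inequality of $J$ is $x_1+2y_5+x_3+2x_4\le3$. It bounds $x_1+2y_5$ by $3$ if no heavy item is packed, by $2$ if item 3 is packed, and by $1$ if item 4 is packed. These are the three values of the minimum in (2.3).

**Proposition 2.1.** *Let $J\subseteq L$ and $z\in X$.*

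*(a) If $w_J(u)<\alpha$, then $z$ satisfies (2.2), with equality if and only if $z$ fills $J$.*

*(b) If $w_J(u)\ge\alpha$ and $z$ fills $J$, then $w^Tz=\alpha$.*

*Proof.* (a) The heavy part of $z$ is zero or a unit vector, so the sum over $H$ in (2.2) equals $(w_H(z)-r)^+$. Moving this term to the right-hand side turns (2.2) into (2.3).

(b) The minimum in (2.3) is $\alpha-w_H(z)$. Hence $\alpha=w_J(z)+w_H(z)\le w^Tz\le\alpha$. □

## 3 The Complete Description

**Theorem 1** ([MW97]). *For data as in Section 2, in particular under (2.1), $\operatorname{conv}(X)$ is described by the weight inequalities of all $J\subseteq N_1\cup Q$ with $w_J(u)<\alpha$, together with*

$$0\le z\le u,\qquad \sum_{i\in N_2}z_i\le1,\qquad w^Tz\le\alpha .$$

*Proof.* The system is valid by (2.1) and Proposition 2.1(a). Conversely, let $p$ satisfy the system. Let $v$ be the point of the nonempty compact set $\operatorname{conv}(X)$ nearest to $p$ in the Euclidean norm, and put $c:=p-v$. We show that $c=0$.

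The point $v$ maximizes $c^Tz$ over $\operatorname{conv}(X)$, since a small step from $v$ towards a better point would bring it closer to $p$. Hence $v$ is a convex combination of maximizers of $c^Tz$ over $X$, which we call *optimal*. In particular, a linear equation that holds at all optimal points holds at $v$.

**1. $c\ge0$.** If $c_j<0$, then all optimal points have $z_j=0$, because setting a coordinate to zero preserves feasibility. Thus $v_j=0$ and $p_j=c_j<0$, a contradiction.

**2. $c$ vanishes on $L$.** Let $J:=\{j\in L:\ c_j>0\}$. We claim that every optimal point fills $J$.

Suppose that an optimal $z$ does not. Set its coordinates in $L\setminus J$ to zero, which changes neither $c^Tz$ nor the two sides of (2.3). As (2.3) is strict, we now have $w^Tz<\alpha$, and $z_j<u_j$ for some $j\in J$. If such a $j$ can be chosen in $Q$, increase $z_j$ slightly. Otherwise $z$ is integral, so $w^Tz\le\alpha-1$, and we can increase $z_j$ by one because $w_j=1$. Either move gives a better point of $X$, which proves the claim.

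By Proposition 2.1, $v$ satisfies with equality the weight inequality of $J$ if $w_J(u)<\alpha$, and the knapsack inequality otherwise. This inequality has nonnegative coefficients, equal to $w_j$ for $j\in J$, and it also holds at $p=v+c\ge v$. Therefore $w_jc_j=0$ for all $j\in J$. Any $j\in J$ thus has weight zero, so all optimal points have $z_j=u_j$, and $p_j=u_j+c_j>u_j$. This is impossible, so $J=\emptyset$.

**3. $c$ vanishes on $H$.** Suppose that $c_i>0$ for some $i\in H$. Then $p_i>0$. The upper bound forces $u_i\ge1$, and the weight inequality of the empty set, $\sum_{k\in H}(w_k-\alpha)^+p_k\le0$, forces $w_i\le\alpha$. So the $i$-th unit vector lies in $X$, and the optimal value is positive. By Step 2, every optimal point must then pack a heavy item. Hence $\sum_{k\in H}v_k=1$ and $\sum_{k\in H}p_k\ge1+c_i>1$, a contradiction.

Thus $p=v\in\operatorname{conv}(X)$. □

The lower bound on the heavy weights served only to make the heavy part of a feasible point zero or a unit vector. The same proof therefore applies to arbitrary nonnegative integral weights on $N_2$, provided that $\sum_{i\in N_2}z_i\le1$ is added to the definition of $X$.

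## 4 Comparison with Earlier Arguments

The closest argument is the original one in [MW97]. We take from it the choice of $J$ as the set of light variables with positive coefficient. Its first two claims, which single out the knapsack inequality and $\sum_{i\in N_2}z_i\le 1$, have counterparts in our Steps 2 and 3. That proof also places a reference solution on the facet, introduces a mixed integer program for each heavy item, and bounds the item's coefficient from both sides by the value of this program. We replace all of this by the observation that optimal points fill $J$, which needs one local improvement and treats the weight inequalities and the knapsack inequality together.

The proof in [MW97] also works with a full dimensional polyhedron and positive weights. Using the nearest point removes the need for any dimension argument. The proof above covers zero weights, zero upper bounds and items heavier than $\alpha$ as it stands.

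Two general ideas are borrowed. Showing that all optimal solutions satisfy one inequality of a system with equality is a classical method, known from Lovász's proof of the matching polytope theorem [L79]. Reading a set off the sign pattern of a nearest point is familiar from Fujishige's minimum-norm approach to submodular functions [F84].

There are also related results on disjunctions. For a fixed heavy part, the minimum in (2.3) is a polymatroid rank function of $J$. This links Theorem 1 to Edmonds' greedy algorithm [E70] and to the unions of polymatroids in [BBPW04]; see [KH22] for disjunctions represented by networks. Inequalities of the same shape occur in [KLW08, Theorem 7], whose proof sorts the coefficients of a facet and combines the inequalities of a chain of sets. Our proof uses a single set $J$, and needs no sorting, submodularity or flow theorem.
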